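# Lower Bounds for Safe Splitting and Stratification of Epistemic Specifications

Claude

*Autonomous unpublished manuscript*

## Abstract

Watson's splitting set theorem for epistemic specifications, and his theorem that a stratified program has a unique world view, both assume a condition called safety. We determine how much easier to test these hypotheses can be made by weakening them. All results concern finite ground disjunctive programs under Gelfond's original semantics. Deciding whether a program has a proper safe splitting set, or a safe stratification, is $\Sigma_4^p$-complete, one level above world view existence. For the splitting theorem, every sound weakening is $\Pi_3^p$-hard, and we give one that meets this bound. For the uniqueness theorem the limit is symmetric alternation: telling programs that have a safe stratification from programs that lack a unique world view is complete for the promise version of $\mathsf S_2^{\mathsf{NP}}$. If the stratification is supplied, the problem is only $\Pi_2^p$-complete.

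## 1 Introduction

Epistemic specifications (Gelfond 1994) allow the rules of a logic program to ask what holds in all, or in some, of the program's belief sets. This ability is expensive. Deciding whether a ground program has a world view is $\Sigma_3^p$-complete (Truszczyński 2011), so it is natural to try to evaluate programs in layers.

Watson (2000) adapted the splitting sets of Lifschitz and Turner (1994) for this purpose. His two theorems say that a program can be evaluated bottom first at a *safe* splitting set, and that a program with a *safe* stratification has exactly one world view. Roughly, safety means that upper layers never discard a belief set of lower ones. He remarked that testing safety might be as hard as computing world views. Cabalar, Fandinno and Fariñas del Cerro (2021) later proved a splitting theorem that needs no such test, but it forbids the top to mention the bottom outside subjective literals.

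We ask whether Watson's theorems can keep their full scope under a hypothesis that is cheaper to test. Any such hypothesis must accept all safe instances and reject all instances on which the conclusion fails. The complexity of telling these two kinds of instance apart therefore bounds every possible improvement. For finite ground programs we obtain the following completeness results.

| | Watson's hypothesis | Telling his hypothesis from failure of his conclusion |
|---|---|---|
| Some proper splitting set | $\Sigma_4^p$ | $\Pi_3^p$ |
| Some stratification | $\Sigma_4^p$ | promise $\mathsf S_2^{\mathsf{NP}}$ |

The last entry is the main result. Its proof hides a secret string in the choice of stratification. The rules of the program do not reveal the string, but evaluation in the right order never reaches a dead end.

We know of no earlier analysis of the complexity of safety. The closest results are that ordinary splitting sets of minimum nontrivial size can be found in polynomial time (Ben-Eliyahu-Zohary 2021), and that it is $\Pi_3^p$-complete to decide whether a disjunctive program stays consistent under all added facts (Alviano, Faber and Woltran 2014). Safe stratifications resemble the backtrack-free orderings of Freuder (1982). Symmetric alternation is due to Canetti (1996) and Russell and Sundaram (1998). Fortnow et al. (2008) found a complete problem for its unrelativized promise version in succinct zero-sum games.

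Section 2 reviews the language and the tools used in the reductions. Section 3 treats splitting sets, and Section 4 treats stratification.

## 2 Epistemic Specifications

### 2.1 Syntax

An *objective literal* is an atom $p$ or its classical negation $\neg p$. A *subjective literal* has the form $KL$, $ML$, $\neg KL$ or $\neg ML$, with $L$ objective. A *program* is a finite set of ground rules
$$F_1\ \mathit{or}\ \dots\ \mathit{or}\ F_n\leftarrow G_1,\dots,G_k,\ \mathit{not}\ G_{k+1},\dots,\mathit{not}\ G_m ,$$
where $n\ge1$, the literals $G_1,\dots,G_k$ are objective or subjective, and the others are objective. A *constraint* $\leftarrow B$ abbreviates the two rules $c\leftarrow B$ and $\neg c\leftarrow B$, where $c$ is a new atom belonging to that constraint. The expressions $KL$ and $ML$ that occur in $\Pi$ are its *modal atoms*.

### 2.2 Semantics

For a program $P$ without subjective literals, $ans(P)$ is the set of its consistent answer sets. Membership in $ans(P)$ is in coNP. Whether some member contains and omits prescribed literals is in $\Sigma_2^p$ (Eiter and Gottlob 1995).

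A set of literals $A$ is a *witness* for $ML$ if $L\in A$, and a witness for $KL$ if $L\notin A$. The *valuation* $val(W)$ of a collection $W$ of such sets consists of the modal atoms of $\Pi$ that have a witness in $W$.

Any set $\Phi$ of modal atoms determines a reduct $\Pi^\Phi$. Take $ML$ to be true iff $ML\in\Phi$, and $KL$ to be true iff $KL\notin\Phi$. Delete the rules with a false subjective literal, and delete the remaining subjective literals. We write $\Pi^W$ for $\Pi^{val(W)}$.

A *world view* is a nonempty $W$ with $W=ans(\Pi^W)$. These are Watson's consistent nonempty world views. They correspond one-to-one to the sets $\Phi$ with
$$ans(\Pi^\Phi)\neq\emptyset\quad\text{and}\quad val(ans(\Pi^\Phi))=\Phi. \tag{1}$$

If $\Pi$ has $\kappa$ modal atoms, every nonempty $W$ has a nonempty subcollection with the same valuation and at most $\kappa+1$ members. We call collections of this size *small*.

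### 2.3 Circuits and Promise Problems

A *bit* $u$ is a pair of atoms $u^0,u^1$. It has value $\delta$ in an answer set that contains $u^\delta$ and omits $u^{1-\delta}$. We define bits in three ways.

- A *choice* is the rule $u^0\ \mathit{or}\ u^1\leftarrow$.
- A *sensor* $y$ on a bit $u$ consists of $y^1\leftarrow Mu^1$ and $y^0\leftarrow\neg Mu^1$.
- A *gate* $g$ computes $\forall t\,\varphi(u,t)$, where $\varphi$ is in DNF, $u$ lists earlier bits and $t$ lists variables private to the gate. For each $t_j$ it has the rules $t_j^0\ \mathit{or}\ t_j^1\leftarrow$, $\ t_j^0\leftarrow g^1$ and $t_j^1\leftarrow g^1$. For each term $T$ of $\varphi$ it has $g^1\leftarrow T$, with $v$ and $\neg v$ written as $v^1$ and $v^0$. Its last rule is $g^0\leftarrow\mathit{not}\ g^1$.

The gate is the saturation technique of Eiter and Gottlob (1995). If $\forall t\,\varphi$ holds, every model contains $g^1$. Otherwise the minimal models of the positive rules are the falsifying assignments to $t$, and they omit $g^1$. So for any input values the gate has answer sets, and all of them give $g$ the right value.

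A *circuit* is an acyclic list of gates. Gates can compute Boolean operations and answer NP queries. Hence for any $\mathsf P^{\mathsf{NP}}$ predicate and any input length, a circuit can be built in polynomial time.

To make a set of atoms $C$ *depend on* a set $C'$, we add the rules $p\leftarrow p,q$ for all $p\in C$ and $q\in C'$. To *tie* $C$ is to make it depend on itself. These rules do not change answer sets.

A *promise problem* is a pair $(\mathcal Y,\mathcal N)$ of disjoint sets of instances. Reductions run in polynomial time and preserve both sets. A *separator* is a language that includes $\mathcal Y$ and is disjoint from $\mathcal N$. A promise problem is *complete* for a class of languages if it has a separator in the class and every language of the class reduces to it. We write $\Delta_3^p$ for $\mathsf P^{\Sigma_2^p}$.

**Definition 1 (Symmetric Alternation).** The problem $(\mathcal Y,\mathcal N)$ is in $\mathsf{prS}_2^{\mathsf{NP}}$ if there is a $\mathsf P^{\mathsf{NP}}$ predicate $R$ such that, with $x$ and $y$ ranging over strings of a fixed polynomial length,
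$$w\in\mathcal Y\Rightarrow\exists x\forall y\ R(w,x,y),\qquad w\in\mathcal N\Rightarrow\exists y\forall x\ \neg R(w,x,y).$$

The next lemma restates ideas of Krentel (1992) and of Russell and Sundaram (1998). Strings are compared lexicographically, and a string is *odd* if it ends in 1.

**Lemma 1.** Let $\mathcal L\in\Delta_3^p$. From $w$ one can build in polynomial time a circuit for a nonempty set $G\subseteq\{0,1\}^m$ whose maximum begins with 1 and is odd iff $w\in\mathcal L$. Moreover, $(\mathcal L,\overline{\mathcal L})\in\mathsf{prS}_2^{\mathsf{NP}}$.

*Proof.* Fix an oracle machine for $\mathcal L$. A member of $G$ consists of a 1, a list of oracle answers, a list of certificates and a final bit. Each positive answer must have a valid certificate, which is a coNP condition. The final bit must be the machine's verdict on these answers.

The true answers occur in some member of $G$. In any member with other answers, the first error replaces a 1 by a 0. So the maximum carries the true answers.

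For the last claim, let $R$ say that $x$ is an odd member of $G$ and that $y$ is not a larger member of $G$. The maximum of $G$ wins for the appropriate side. ∎

## 3 Splitting Sets

**Definition 2 (Splitting Set).** A set $U$ of atoms *splits* $\Pi$ if every rule with a head atom in $U$ has all its atoms in $U$. These rules form the *bottom* $\Pi_U$, and the others form the *top*. The set $U$ is *proper* if it is nonempty and omits some atom of $\Pi$.

We identify $U$ with the set of literals over it, as Watson's definition does whenever $K$ or $M$ occurs. We write $A|_U$ for the literals of $A$ over $U$, and $W|_U$ for $\{A|_U:A\in W\}$.

By the theorem of Lifschitz and Turner (1994), $ans(\Pi^\Phi)$ consists of the sets $A\cup A'$ where $A\in ans(\Pi_U^\Phi)$ and $A'$ is a consistent answer set of the top of $\Pi^\Phi$, partially evaluated at $A$. We say that $A$ *extends* if such an $A'$ exists. In particular,
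$$ans(\Pi^\Phi)|_U\subseteq ans(\Pi_U^\Phi). \tag{2}$$

**Definition 3 (Safe).** A nonempty collection $W$ of consistent sets of literals is *$U$-admissible* if $W|_U\subseteq ans(\Pi_U^W)$. The splitting set $U$ is *safe* if, for every $U$-admissible $W$, every member of $ans(\Pi_U^W)$ extends to a member of $ans(\Pi^W)$.

It suffices to consider small $W$. A counterexample is then a small $W$ and a set $A$ that does not extend, so safety is in $\Pi_3^p$. Having to find $U$ costs one more level.

**Theorem 1.** Deciding whether a program has a proper safe splitting set is $\Sigma_4^p$-complete.

*Proof.* For membership, guess $U$. For hardness, take a formula
$$\Theta=\exists x_1\dots x_n\,\forall y\,\exists z\,\forall t\,\varphi,$$
with $n\ge1$ and $\varphi$ in DNF. Call the pairs $s=(i,\varepsilon)\in\{1,\dots,n\}\times\{0,1\}$ *slots*. The program $\Gamma$ has three kinds of blocks.

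- The block $C$ has choices $a_1,\dots,a_n$ and choices for $y$.
- For each slot $s=(i,\varepsilon)$, the block $G_s$ has a choice $b_s$ and the constraint $\leftarrow a_i^1$.
- The block $H$ has a fact $f$, choices for $z$, a circuit with output $h$, and the constraint $\leftarrow h^0,\neg Kf$.

The circuit sets $h=1$ iff both of the following hold:

1. No $i$ has $b_{i,0}=b_{i,1}=1$.
2. Some $i$ has $b_{i,0}=b_{i,1}=0$, or $\forall t\,\varphi$ holds with $x_i=b_{i,1}$ for all $i$.

Tie the atoms of $C$, and tie those of each $G_s$. Make the atoms of $H$ depend on $f$, and add $f\leftarrow f,\mathit{not}\ a_1^1$. This completes $\Gamma$.

For a set $S$ of slots, let $U_S$ consist of the atoms of $C$ and of the blocks $G_s$ with $s\in S$. These are exactly the nonempty splitting sets that avoid $H$.

*Claim. $U_S$ is safe iff $S=\{(i,x_i):1\le i\le n\}$ for some $x$ satisfying $\forall y\exists z\forall t\,\varphi$.*

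Since $f\notin U_S$, some admissible collection makes $Kf$ false. Making $Kf$ true only removes a constraint. So $U_S$ is safe iff every answer set of the bottom extends under the requirement $h=1$.

If $S$ has no slot for some $i$, the bottom allows $a_i=1$, and this does not extend. If $S$ has both slots for some $i$, the bottom allows $b_{i,0}=b_{i,1}=1$, which does not extend either.

Otherwise $S$ is the graph of some $x$. The bottom then forces every $a_i=0$ and leaves $y$ and the bits $b_s$, $s\in S$, free. If one of these bits is 0, we extend by setting all remaining $b_s$ to 0. If they are all 1, the remaining $b_s$ must be 0, and an extension exists iff $\exists z\forall t\,\varphi(x,y,z,t)$. This proves the claim.

Finally, obtain $\Gamma'$ from $\Gamma$ by making $H$ depend on all atoms. The proper splitting sets of $\Gamma'$ are the sets $U_S$, and the claim still holds. So $\Gamma'$ has a proper safe splitting set iff $\Theta$ is true. ∎

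To discuss weaker hypotheses, we need to know what Watson's method returns when safety fails. The method takes a world view $X$ of the bottom. It evaluates in $X$ the top's subjective literals over $U$, and then partially evaluates the top at each $A\in X$. Next it takes a *multi-view* of the resulting programs: a nonempty $Y$ that equals the union of the sets of consistent answer sets of their reducts by $Y$. It outputs the collection of all $A\cup A'$ with $A\in X$ and $A'$ a consistent answer set of the reduct belonging to $A$.

Let $\Phi$ agree with $val(X)$ over $U$ and with $val(Y)$ elsewhere. By the Lifschitz–Turner theorem the output is $ans(\Pi^\Phi)$, and
$$\begin{gathered}ans(\Pi^\Phi)\ne\emptyset,\\ \Phi\text{ agrees with }val(ans(\Pi_U^\Phi))\text{ over }U\text{ and with }val(ans(\Pi^\Phi))\text{ elsewhere.}\end{gathered}\tag{3}$$
Conversely, every $\Phi$ satisfying (3) arises in this way: take $X=ans(\Pi_U^\Phi)$ and let $Y$ be the restriction of $ans(\Pi^\Phi)$ to the atoms outside $U$.

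We call splitting *correct* at $U$ if the outputs are exactly the world views of $\Pi$. For this, the top may discard belief sets as long as no modal atom is affected.

**Definition 4 (Neutral).** A splitting set $U$ is *neutral* if, for every $U$-admissible $W$ with $ans(\Pi^W)\neq\emptyset$, the valuations of $ans(\Pi_U^W)$ and $ans(\Pi^W)$ agree over $U$.

By (2), safe sets are neutral. A splitting set is also neutral when the top mentions it only inside subjective literals, as in Cabalar et al. (2021), because then either all answer sets of the bottom extend or none does.

**Theorem 2.**

(a) Splitting is correct at every neutral set.

(b) Deciding whether a program has a proper neutral splitting set is in $\Pi_3^p$.

(c) It is $\Pi_3^p$-hard to tell programs with a proper safe splitting set from programs for which every proper splitting set yields an output that is not a world view. This holds even for programs with exactly one proper splitting set.

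*Proof.* (a) If $\Phi$ satisfies (1), then $ans(\Pi^\Phi)$ is $U$-admissible by (2), and neutrality gives (3). If $\Phi$ satisfies (3), put
$$W=\{A\cup(A'\setminus A'|_U):A\in ans(\Pi_U^\Phi),\ A'\in ans(\Pi^\Phi)\}.$$
Then $val(W)=\Phi$ and $W$ is $U$-admissible. Neutrality now gives (1).

(b) Let $V$ be a splitting set. Say that $p\in V$ has a *conflict at $V$* if there are a $V$-admissible $W$ with $ans(\Pi^W)\ne\emptyset$ and a modal atom on $p$ that has a witness in $ans(\Pi_V^W)$ but none in $ans(\Pi^W)$. We may take $W$ small, so this property is in $\Sigma_3^p$. By (2), $V$ is neutral iff no atom has a conflict at $V$.

Suppose that $p$ has a conflict at $V$, and that $U$ is a splitting set with $p\in U\subseteq V$. Apply (2) to the program $\Pi_V$. It shows that the same $W$ is $U$-admissible, and that the witness restricts to a witness in $ans(\Pi_U^W)$. So $p$ has a conflict at $U$. Hence every neutral subset of $V$ omits $p$.

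Splitting sets are closed under union, and the largest one inside a given set can be computed in polynomial time. For an atom $q$, start with the largest splitting set omitting $q$. Repeatedly remove an atom that has a conflict at the current set, and pass to the largest splitting set inside what remains.

Every neutral set omitting $q$ is contained in all the sets produced. If no nonempty neutral set omits $q$, the process can be continued until the set is empty. So $\Pi$ has no proper neutral splitting set iff, for each $q$, some such sequence reaches $\emptyset$. Guessing these polynomially many steps together with their certificates is a $\Sigma_3^p$ computation.

(c) Take $\forall y\exists z\forall t\,\varphi$ with $\varphi$ in DNF. The lower block has a choice $d$, the rule $q\leftarrow Md^1$, and for each $k$ the rules
$$y_k^1\leftarrow My_k^1,\qquad y_k^0\leftarrow\neg My_k^1.$$
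The upper block has choices for $z$, a gate $g$ for $\forall t\,\varphi$, and the constraint $\leftarrow d^1,g^0$. Tie each block. The only proper splitting set is the set $U$ of lower atoms.

Each $\Phi$ fixes $y$, and the bottom then has two answer sets. The one with $d=0$ extends. The one with $d=1$ extends iff $\exists z\forall t\,\varphi(y,z,t)$. So $U$ is safe if the formula is true.

If the formula fails at $y$, then $\Phi=\{Md^1\}\cup\{My_k^1:y_k=1\}$ satisfies (3). Every member of the output contains $q$, and none contains $d^1$. The reduct by the output cannot derive $q$, so the output is not a world view. ∎

Thus every condition that is implied by safety and implies correctness is $\Pi_3^p$-hard, whether the splitting set is given or has to be found. Neutrality meets this bound even when the set has to be found.

## 4 Splitting and Stratification

**Definition 5 (Safe Stratification).** A *stratification* assigns a level in $\{0,1,\dots\}$ to each atom so that, in each rule:

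- the head atoms share one level;
- the atoms of the positive objective body are at that level or lower;
- atoms under *not*, $K$ or $M$ are strictly lower.

Let $U_i$ be the splitting set of atoms of level at most $i$, with $U_{-1}=\emptyset$. The stratification is *safe* if every $U_i$, $i\ge-1$, is safe. We write $\mathcal S$ for the class of programs that have a safe stratification.

Watson's second theorem says that every program in $\mathcal S$ has exactly one world view. We assume throughout that there are no empty levels.

We use two facts about a single level. First, once the subjective literals and the lower levels are evaluated, its rules contain no *not*. With an NP oracle we can therefore extend an answer set by one level, or learn that this is impossible: find a consistent set closed under the rules and shrink it to a minimal one.

Second, in our constructions classical negation occurs only in constraints, so a level without constraints never prevents an extension. Choices, sensors and gates can be laid out in the order of their definition, with two levels for each gate.

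**Theorem 3.** Membership in $\mathcal S$ is $\Sigma_4^p$-complete.

*Proof.* For membership, guess the stratification. For hardness, use the program $\Gamma$ from Theorem 1. In any stratification, $C$ lies strictly below $f$, and $H$ lies at or above $f$. So the atoms below $f$ form some $U_S$. If the stratification is safe, the claim shows that $\Theta$ is true.

Conversely, let $x$ witness $\Theta$ and let $S$ be its graph. Put $U_S$ at level 0. Put $f$, the choices for $z$ and the other blocks $G_s$ at level 1. Lay out the circuit next, and put the constraint of $H$ last.

The empty set is safe, because setting all $a_i$ and $b_s$ to 0 gives $h=1$. The set $U_0$ is safe by the claim. For $i\ge1$, every $U_i$-admissible collection satisfies $Kf$, and its reduct has no constraint above level 1. So $U_i$ is safe. ∎

This proof uses the fact that Definition 3 places no restriction on $W$ outside $U$. The remaining lower bounds do not depend on that feature. In their positive instances, every answer set extends by one level under *every* valuation.

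We next need a way to produce two world views. Let $B_m$ consist of choices $a_0,\dots,a_m$ and a sensor $y_k$ on each $a_k$. We write $a\preceq y$ if $a_k\le y_k$ for all $k$.

**Lemma 2.** Let $\Pi$ have bottom $B_m$ and no other modal atoms, and let $D$ be a predicate on $\{0,1\}^m$. Suppose that, under every valuation, an answer set of the bottom extends iff $a\preceq y$ or $D(y_1,\dots,y_m)$. If $D$ is false at some $y^*$, then $\Pi$ has at least two world views.

*Proof.* Valuations correspond to vectors $y$. For $y=(1,\dots,1)$ and for $y=(0,y^*)$, the answer sets that extend are exactly those with $a\preceq y$. So $Ma_k^1$ has a witness iff $y_k=1$, and both valuations satisfy (1). ∎

**Theorem 4.** Every program in $\mathcal S$ has exactly one world view (Watson 2000). Given a program together with a stratification, telling "this stratification is safe" from "the program does not have exactly one world view" is $\Pi_2^p$-complete.

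*Proof.* Call a stratification *stepwise safe* if each $U_i$ is safe for the program $\Pi_{U_{i+1}}$. By (2), safe stratifications are stepwise safe. Stepwise safety is in $\Pi_2^p$, since a counterexample $(i,W,A)$ with $W$ small can be checked with an NP oracle.

Stepwise safety implies uniqueness, by induction on $i$. The empty program has the single world view $\{\emptyset\}$. Suppose that $\Pi_{U_i}$ has the single world view $X$. All modal atoms of $\Pi_{U_{i+1}}$ are over $U_i$, so only $val(X)$ can satisfy (3) for this program. It does so by safety. Theorem 2(a) then shows that $\Pi_{U_{i+1}}$ has exactly one world view.

For hardness, take $\forall y_1\dots y_m\exists x\,\psi$ with $\psi$ in CNF. Add one level to $B_m$. It has choices for $x$ and, for each clause and each $k\in\{0,\dots,m\}$, a constraint forbidding that $a_k=1$, $y_k=0$ and the clause is false. An answer set of $B_m$ extends iff $a\preceq y$ or $\exists x\,\psi$. If the formula is true, the stratification is safe. Otherwise Lemma 2 applies. ∎

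When the stratification is not supplied, the problem becomes harder. The reason is that the choice of a stratification can encode a string.

**Lemma 3 (Hiding).** Let $B$ be a program of choices, sensors and gates, each referring only to earlier bits. Let $v$ be a list of its bits, and let $E(x,v)$ be a circuit with $x\in\{0,1\}^n$, $n\ge1$. One can build in polynomial time a stratified program $B[E]$, with bottom $B$ and no new modal atoms, such that:

(i) under every valuation, an answer set of $B$ extends iff its values satisfy $\exists x\,E(x,v)$;

(ii) if $\exists x^*\forall v\,E(x^*,v)$, then $B[E]\in\mathcal S$.

*Proof.* Add choices $z_1,\dots,z_n$, forming the *key* $z$. For each slot $s=(i,\varepsilon)$, add $n$ choices forming a *register* $x_s$, and a copy of the circuit with output $o_s=E(x_s,v)$.

Say that $s$ is *called* if $z_i\neq\varepsilon$. A called slot must hold the key and must pass the test. This is enforced by
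$$\begin{aligned}\text{(copy)}\quad&\leftarrow z_i^{1-\varepsilon},\ z_j^{\delta},\ x_{s,j}^{1-\delta}\qquad(1\le j\le n,\ \delta\in\{0,1\}),\\ \text{(check)}\quad&\leftarrow z_i^{1-\varepsilon},\ o_s^0 .\end{aligned}$$

Every key calls some slot, so every extension satisfies $E(z,v)$. Conversely, if $E(x,v)$ holds, set the key and all registers to $x$. This proves (i).

Given any $x^*\in\{0,1\}^n$, call the slots $(i,x_i^*)$ *early* and the others *late*. Stratify the program in this order:

1. the program $B$;
2. the registers and circuits of the early slots;
3. one level holding the key, the late registers, all copy constraints and the early checks;
4. the circuits of the late slots;
5. one level holding the late checks.

So $B[E]$ is stratified. Now suppose that $E(x^*,v)$ holds for all $v$, and fix any valuation. We show that every answer set of an initial segment of levels extends by one more level, which implies safety. Only stages 3 and 5 contain constraints.

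At stage 3, set the key and all late registers to $x^*$. No early slot is called, so all constraints of this level hold, whatever the early registers contain.

At stage 5, take *any* answer set of the preceding levels. If $z=x^*$, then $E(z,v)$ holds by assumption. If $z\ne x^*$, then some early slot $s$ is called. The constraints of stage 3 give $x_s=z$ and $o_s=1$, so again $E(z,v)$ holds. Every called late slot holds $z$, by its copy constraints, and therefore has output 1. No late check is violated. ∎

**Example 1.** Let $B$ be empty, $n=1$ and $E(x)=x$. If slot $(1,1)$ is early, it rules out the key 0 whatever its register holds, and evaluation succeeds. Suppose instead that slot $(1,0)$ is early and holds 0. It rules out the key 1. The key 0 passes stage 3, is copied to the late slot, and fails only at the last level.

We can now state the main theorem. Let $\mathcal N_0$ be the class of programs with no world view, and $\mathcal N_2$ the class with at least two.

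**Theorem 5.**

(a) The problem $(\mathcal S,\mathcal N_0)$ is $\Delta_3^p$-complete.

(b) The problems $(\mathcal S,\mathcal N_2)$ and $(\mathcal S,\mathcal N_0\cup\mathcal N_2)$ are complete for $\mathsf{prS}_2^{\mathsf{NP}}$.

The lower bounds hold for stratified programs.

*Proof.* **Upper bound in (a).** Let $\Pi$ have $N$ atoms. Put $W_0=\{\emptyset\}$ and $W_{r+1}=ans(\Pi^{W_r})$. With a $\Sigma_2^p$ oracle, compute $val(W_r)$ for $r\le2N+1$. Accept iff all these $W_r$ are nonempty and $val(W_{2N})=val(W_{2N+1})$. An accepted program has a world view, by (1).

Suppose that $\Pi$ has a safe stratification, and let $W^*$ be its world view. Safety of $\emptyset$ makes every $W_r$ nonempty. We show by induction on $i$ that
$$W_r|_{U_i}=W^*|_{U_i}\quad\text{for all }r\ge2i+2.$$
This is trivial for $i=-1$. For $i\ge0$, the modal atoms of $\Pi_{U_i}$ are over $U_{i-1}$. Hence, for all $r\ge2i$, the reduct $\Pi_{U_i}^{W_r}$ equals $P=\Pi_{U_i}^{W^*}$. For such $r$, (2) shows that $W_{r+1}$ is $U_i$-admissible, and safety gives $W_{r+2}|_{U_i}=ans(P)$. As $W^*$ is also admissible, $W^*|_{U_i}=ans(P)$.

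There are at most $N$ levels, so $W_{2N}=W^*$ and the test accepts.

**Lower bound in (a).** Take $G\subseteq\{0,1\}^m$ from Lemma 1, and let $u^*$ be its maximum. The program $B$ starts with choices $u_1,\dots,u_m$. For $k=1,\dots,m$ it then has a circuit for
$$h_k=[\,u\in G\text{ and }u\text{ begins with }y_1\cdots y_{k-1}1\,],$$
followed by a sensor $y_k$ on $h_k$. Let $E(x,u,y)$ be the statement
$$\text{if }u=y\text{ and }u\text{ is an even member of }G,\text{ then }x\in G\text{ and }x>u.$$
If $u^*$ is odd, then $E(u^*,u,y)$ always holds, and $B[E]\in\mathcal S$ by Lemma 3.

Suppose that $u^*$ is even. Valuations correspond to vectors $y$. By Lemma 3(i), a value of $u$ survives unless $u=y=u^*$. In a world view, $y_k=1$ iff some surviving $u\in G$ begins with $y_1\cdots y_{k-1}1$.

If $y\ne u^*$, every $u$ survives. Induction on $k$ then gives $y_k=u_k^*$ for all $k$, a contradiction.

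If $y=u^*$, let $k$ be the last position with $u_k^*=1$. The only member of $G$ that begins with $u_1^*\cdots u_k^*$ is $u^*$, and it does not survive. This contradicts $y_k=1$. So $B[E]\in\mathcal N_0$.

**Lower bound in (b).** Let $R$ be as in Definition 1, let $w$ be an instance, and let $m$ be the length of the string $y$. Form $B_m[E]$, where
$$E(x,a,y)\iff a\preceq y\ \text{ or }\ R(w,x,y_1\cdots y_m).$$
If $w$ is a positive instance, one $x^*$ satisfies $E$ for all $a$ and $y$, so $B_m[E]\in\mathcal S$. If $w$ is a negative instance, the predicate $D(y)=\exists x\,R(w,x,y)$ is false somewhere. Lemmas 3(i) and 2 then give two world views.

**Upper bound in (b).** We first describe a $\mathsf P^{\mathsf{NP}}$ predicate for $(\mathcal S,\mathcal N_2)$. It reads $x$ as a stratification and $y$ as a pair of small collections, and proceeds as follows.

1. Reject if $x$ is not a stratification of $\Pi$.
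2. Accept unless $y$ is a pair of nonempty collections $W,W'$ with $W\subseteq ans(\Pi^W)$, $W'\subseteq ans(\Pi^{W'})$ and $val(W)\ne val(W')$.
3. Among the modal atoms on which the two valuations differ, pick one, $\mu$, whose atom has least level $i$. Exchanging $W$ and $W'$ if necessary, take a witness $A\in W$ for $\mu$, where $\mu\notin val(W')$.
4. By minimality of $i$ we have $\Pi_{U_i}^W=\Pi_{U_i}^{W'}$, so $A|_{U_i}\in ans(\Pi_{U_i}^{W'})$. Extend this set in $\Pi^{W'}$ one level at a time, without backtracking. Accept iff every step succeeds.

Suppose that $x$ is a safe stratification. Any $W'$ that reaches step 4 is $U_j$-admissible for all $j$, by (2). So every step succeeds, and the predicate accepts for every $y$.

Suppose that $\Pi$ has two world views. Let $y$ consist of small subcollections of them with the same respective valuations. If step 4 succeeded for some $x$, it would produce a member of $ans(\Pi^{W'})$ that witnesses $\mu$. But $ans(\Pi^{W'})$ is a world view with valuation $val(W')$, which omits $\mu$. So the predicate rejects for every $x$.

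Finally, Lemma 1 gives a second predicate, for the $\Delta_3^p$ separator found in (a). Take the conjunction of the two predicates, on separate pairs of strings. For a program in $\mathcal S$, the positive side wins both games. For a program in $\mathcal N_0\cup\mathcal N_2$, the negative side wins at least one. ∎

**Corollary 1.** Call a class $\mathcal H\supseteq\mathcal S$ of finite ground programs *sound* if each of its stratified members has exactly one world view.

(a) Every sound class is hard for $\mathsf{prS}_2^{\mathsf{NP}}$, and in particular for $\Delta_3^p$.

(b) There is a sound class in $\Sigma_3^p$, and there is one in $\Pi_3^p$.

(c) There is a sound class in $\Delta_3^p$ iff every problem in $\mathsf{prS}_2^{\mathsf{NP}}$ has a separator in $\Delta_3^p$.

*Proof.* Part (a) follows from the lower bound in Theorem 5(b) and Lemma 1. For (b), let $R$ be the predicate from the upper bound, and take the classes defined by $\exists x\forall y\,R$ and by $\forall y\exists x\,R$. For (c), the forward direction follows from (a). Conversely, any separator of $(\mathcal S,\mathcal N_0\cup\mathcal N_2)$ is a sound class. ∎

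The inclusion $\mathsf{BPP}\subseteq\mathsf S_2^p$ relativizes (Canetti 1996; Russell and Sundaram 1998). A sound class in $\Delta_3^p$ would therefore give $\mathsf{BPP}^{\mathsf{NP}}\subseteq\Delta_3^p$.

## 5 Conclusion

For finite ground programs, deciding whether Watson's theorems apply is harder than deciding whether a world view exists, unless the polynomial hierarchy collapses. Both hypotheses can be weakened to become cheaper, and we have found the exact limits. They are $\Pi_3^p$ for splitting, $\Pi_2^p$ for uniqueness with a given stratification, and $\mathsf{prS}_2^{\mathsf{NP}}$ for uniqueness when the stratification is unknown.

The iteration in Theorem 5(a) computes the valuation of the world view of any program in $\mathcal S$ with polynomially many $\Sigma_2^p$ queries, without knowing a safe stratification. Every sound class is at least that hard to recognize. A cheaper test must therefore reject some safe programs, as Watson's guardedness condition is designed to do.

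Our gates use disjunction with head cycles. We leave open the corresponding limits for head-cycle-free programs, for programs with variables, and for the later semantics of epistemic specifications.

## References

Alviano, M.; Faber, W.; and Woltran, S. 2014. Complexity of super-coherence problems in ASP. *Theory and Practice of Logic Programming* 14(3):339–361.

Ben-Eliyahu-Zohary, R. 2021. How to split a logic program. arXiv:2109.08284.

Cabalar, P.; Fandinno, J.; and Fariñas del Cerro, L. 2021. Splitting epistemic logic programs. *Theory and Practice of Logic Programming* 21. arXiv:1812.08763.

Canetti, R. 1996. More on BPP and the polynomial-time hierarchy. *Information Processing Letters* 57.

Eiter, T., and Gottlob, G. 1995. On the computational cost of disjunctive logic programming: Propositional case. *Annals of Mathematics and Artificial Intelligence* 15:289–323.

Fortnow, L.; Impagliazzo, R.; Kabanets, V.; and Umans, C. 2008. On the complexity of succinct zero-sum games. *Computational Complexity* 17.

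Freuder, E. C. 1982. A sufficient condition for backtrack-free search. *Journal of the ACM* 29.

Gelfond, M. 1994. Logic programming and reasoning with incomplete information. *Annals of Mathematics and Artificial Intelligence* 12.

Krentel, M. W. 1992. Generalizations of Opt P to the polynomial hierarchy. *Theoretical Computer Science* 97.

Lifschitz, V., and Turner, H. 1994. Splitting a logic program. In *Proceedings of the International Conference on Logic Programming*.

Russell, A., and Sundaram, R. 1998. Symmetric alternation captures BPP. *Computational Complexity* 7.

Truszczyński, M. 2011. Revisiting epistemic specifications. arXiv:1108.3279.

Watson, R. 2000. A splitting set theorem for epistemic specifications. arXiv:cs/0003038.
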